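# HOW MANY SAMPLE MOMENTS CAN AN ESTIMATOR OF A DENSITY OR REGRESSION FUNCTION INTEGRATE?

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Bierens (1983) constructed a nonnegative, uniformly consistent estimator of a $k$-variate density whose moments up to order two equal the sample moments. We determine how far this order can be raised by any method. For the class of uniformly continuous densities with finite second moments, the largest order is 11 if $k=1$, 7 if $k=2$ or $3$, and 5 if $k\ge4$. We also find the largest order when a moment of any order $p>0$ is finite, and the minimax uniform rate of such estimators over Hölder classes with bounded $p$-th moment. Finally, suppose that a marginal density and a regression function are both derived from such an estimator of the joint density. Under finite second moments and uniform continuity conditions, the largest order that keeps both uniformly consistent is 7 for one regressor and 5 for several.

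## 1. INTRODUCTION

Smoothing with a nonnegative kernel inflates the variance of the data. The Sample Moments Integrating Normal Kernel (SMINK) estimator of Bierens (1983) removes this defect by shrinking the observations towards their mean. It is a density, it reproduces the first and second sample moments, and it is uniformly consistent with only two finite population moments. Bierens imposes his integral conditions one order at a time and stops at the second. We ask where one is forced to stop.

Variance corrections were studied further by Jones (1991). Hall and Presnell (1999), whose work is closest to our question, impose moment and other constraints by reweighting the kernels. Eloyan and Ghosh (2011) use mixtures under moment constraints, and Oryshchenko and Smith (2018) use reweighting to exploit restrictions on population moments. In the deterministic literature, the existence of a bounded density with given moments is Markov's problem (Krein and Nudelman, 1977; Lasserre, 2006), and Ambrozie (2011) characterizes the finite moment sequences that have a density at all. To our knowledge, none of this work gives a fixed order at which every estimator fails, or the best rate of convergence below that order.

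The obstruction we find is an isolated outlier. Sample moments of high order locate it so precisely that every density with those moments has a peak there. This resembles the Dirac-catastrophe discussed by Bierens, but no choice of kernel or window width avoids it. For the moments up to order $m\ge2$, its strength is measured by

$$\nu=\frac{2k(r-1)-2}{k+2},\qquad r=\lfloor m/2\rfloor. \tag{1.1}$$

In Section 2 we show that uniform consistency, for all uniformly continuous densities with finite $p$-th moment, is attainable if and only if $\nu\le p$. On a Hölder class of smoothness $s$ with bounded $p$-th moment, the minimax uniform rate in probability turns out to be

$$\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+k)}+\lambda_n+\lambda_n^{1+k/2},\qquad \lambda_n=n^{\nu/p-1}. \tag{1.2}$$

Section 3 treats regression, where the thresholds are different. Section 4 evaluates (1.2) for $p=2$. The longer proofs are in the Appendix.

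## 2. ESTIMATORS OF A DENSITY FUNCTION

**2.1. Integral conditions of order $m$.** Let $x_1,\dots,x_n$ be i.i.d. in $\mathbb R^k$ with density $h$, and write $M_n(F)=n^{-1}\sum_jF(x_j)$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. We consider functions $f$ with

$$f\ge0,\qquad \int Pf\,dx=M_n(P)\quad\text{for all }P\in\mathcal P_m, \tag{2.1}$$

where the integrals converge absolutely. An estimator is called *sample moments integrating of order $m$*, or SMI($m$), if it satisfies (2.1) a.s. for each sufficiently large $n$. Thus the SMINK estimator is SMI(2). The population moments of order $m$ need not exist.

We write $\|\cdot\|$ for the essential supremum norm and $U$ for the closed unit ball. For a polynomial, $\|P\|_U=\max_U|P|$. The same symbol denotes the dual norm of a linear functional on polynomials. We fix a $C^\infty$ density $\psi$ that vanishes outside $U$ and is positive in its interior. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k,m,\psi$ and the parameters $s,p,L$ below.

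Our consistency results assume that $h$ is uniformly continuous, so that it is bounded and vanishes at infinity. Bierens states his theorems for continuous $h$, but his proofs use uniform continuity.

**2.2. The effect of a single outlier.** Let $r\ge2$ and $|x_n|=\rho\ge1$. Choose orthogonal coordinates $x=(t,u)\in\mathbb R\times\mathbb R^{k-1}$ in which $x_n=(\rho,0)$. As in the Chebyshev–Markov inequalities, we test (2.1) on one polynomial. For $0<\tau\le\frac12$ put

$$P_\tau(x)=t^{2r-2}\big\{\tau^2-(t/\rho-1)^2-|u|^2\big\}. \tag{2.2}$$

This polynomial has degree $2r$ and bounded coefficients. It is positive only on an ellipsoid $E$ of volume $C\rho\tau^k$, on which $\rho/2<t<3\rho/2$. Hence

$$P_\tau(x_n)=\rho^{2r-2}\tau^2,\qquad \int_EP_\tau\,dx\le C\rho^{2r-1}\tau^{k+2}. \tag{2.3}$$

Suppose that the other observations have norm at most $R$, where $R\ge1$. Their contribution to $M_n(P_\tau)$ is at least $-CR^{2r}$. Take $\tau^2=C_0nR^{2r}\rho^{2-2r}$ with $C_0$ large. Provided that $\tau\le\frac12$, condition (2.1) gives

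$$\frac{\rho^{2r-2}\tau^2}{2n}\le M_n(P_\tau)=\int P_\tau f\,dx\le C\|f\|\rho^{2r-1}\tau^{k+2}. \tag{2.4}$$

Thus $\|f\|\ge c/(n\rho\tau^k)$. Since $\nu(1+k/2)=k(r-1)-1$, we obtain the following.

**Lemma 1:** *Let $r\ge2$. Suppose that one observation has norm $\rho\ge1$, that the others have norm at most $R$ with $R\ge1$, and that $nR^{2r}\le c\rho^{2r-2}$. Then every $f$ satisfying (2.1) has*

$$\|f\|\ge cR^{-rk}(\rho^\nu/n)^{1+k/2}.$$

Such samples arise from a fixed smooth density. Given $q>0$, let $n_1=2$ and $n_{i+1}=\lceil\exp(n_i^{1/q}+n_i+1)\rceil$. With $e_1$ the first unit vector, put

$$h_q(x)=\Big(1-\sum_in_i^{-1}\Big)\psi(x)+\sum_in_i^{-1}\psi(x-n_i^{1/q}e_1). \tag{2.5}$$

Each derivative of $h_q$ is bounded, and its absolute moments of order $p<q$ are finite.

In a sample of size $n=n_i$, let $A_i$ be the event that exactly one observation comes from the $i$-th translate of $\psi$ and none from a later one. Then

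$$\Pr(A_i)=\Big(1-\sum_{l\ge i}n_l^{-1}\Big)^{n_i-1}\to e^{-1}. \tag{2.6}$$

On $A_i$, for $i\ge2$, one observation lies within distance 1 of $n^{1/q}e_1$ and all the others have norm at most $\log n$.

**2.3. A minimum distance estimator.** Define

$$D_n(h)=\inf\{\|f-h\|: f\text{ satisfies (2.1) with }2r\text{ in place of }m\}.$$

No SMI($m$) estimator has an error below $D_n(h)$, even if $h$ is known. We now approach this bound without knowing $h$.

Put $\chi(x)=e^{-|x|^2}$. Enumerate the nonzero step functions $u$ that take nonnegative rational values on finitely many dyadic cubes and vanish elsewhere. For each $u$ there is a unique $Q\in\mathcal P_m$ such that $u(1+Q\chi)$ has the sample moments up to order $m$, because the matrix of this linear system is positive definite. Call $u(1+Q\chi)$ a *candidate* if $1+Q\chi\ge0$.

Given a bounded preliminary estimator $\tilde h_n$, let $\hat h_n$ be the first candidate whose uniform distance from $\tilde h_n$ is within $1/n$ of the infimum over all candidates. The countable family serves to make this choice measurable. It is not proposed as an algorithm.

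**Lemma 2:** *For $n\ge\dim\mathcal P_m$, candidates exist a.s., so that $\hat h_n$ is SMI($m$). If $h$ is uniformly continuous, then a.s.*

$$\|\hat h_n-h\|\le2\|\tilde h_n-h\|+D_n(h)+1/n.$$

*Proof:* Appendix.

The main task is therefore to bound $D_n(h)$. We show that the observations in a spherical shell can be replaced, without changing their moments, by a function below $2h$ and a weighted remainder. The total weight of the remainder is only logarithmic in the expected number of observations in the shell. We then spread the remainder over sets shaped like the ellipsoid $E$. This is why the upper bounds meet the bounds from a single outlier.

**2.4. How many moments can be integrated?**

**Theorem 1:** *Let $k\ge1$, $m\ge2$ and $p>0$.*

(i) *If $\nu\le p$, there is an SMI($m$) estimator such that $\operatorname{plim}\|\hat h_n-h\|=0$ for every uniformly continuous density $h$ with $\int|x|^ph\,dx<\infty$.*

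(ii) *If $\nu>p$, there are a $C^\infty$ density $h$ with bounded derivatives and $\int|x|^ph\,dx<\infty$, and a number $\beta>0$, such that every SMI($m$) estimator satisfies*

$$\limsup_{n\to\infty}\Pr\big(\|\hat h_n-h\|\ge n^\beta\big)\ge e^{-1}.$$

*Proof:* For (ii), take $h=h_q$ with $p<q<\nu$. As $q<2r-2$, Lemma 1 applies on $A_i$ for large $i$, with $R=\log n$ and $\rho\sim n^{1/q}$. By (2.6), any positive $\beta<(\nu/q-1)(1+k/2)$ will do. Part (i) is proved in the Appendix. Q.E.D.

The largest attainable order is thus

$$2\Big\lfloor\frac p2+\frac{p+1}{k}\Big\rfloor+3.$$

Under Bierens's condition $p=2$, it equals **11** for $k=1$, **7** for $k=2,3$, and **5** for $k\ge4$.

Nonnegativity is essential here. Choose bounded, compactly supported signed functions $\psi_\alpha$ biorthogonal to the monomials $x^\alpha$, $|\alpha|\le m$. Adding a multiple of $T^{-|\alpha|-k}\psi_\alpha(x/T)$ corrects one moment and leaves the others unchanged. Its uniform norm vanishes as $T\to\infty$.

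**2.5. The rate of convergence.** For $s>0$ put $\ell=\lceil s\rceil-1$. Let $\mathcal H=\mathcal H(s,p,L)$ consist of the densities with $\int|x|^ph\,dx\le L$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, those of order $\ell$ being Hölder continuous with exponent $s-\ell$ and constant $L$. We assume throughout that $L$ exceeds a sufficiently large constant $L_0(k,s,p)$.

We use the following classical facts (Khas'minskii, 1978; Stone, 1983; see Lepski, 2013, for estimation on all of $\mathbb R^k$). Put $\delta=(\log n/n)^{1/(2s+k)}$. A kernel estimator with window width $\delta$ and a suitable signed kernel has uniform error $O_p(\delta^s)$, uniformly over $\mathcal H$. Conversely, for every estimator and all large $n$, there is an $h\in\mathcal H$, supported in a fixed cube, under which the error is at least $c\delta^s$ with probability at least $c$.

**Theorem 2:** *Let $k\ge1$, $m\ge2$, $s>0$, $p>0$ and $L\ge L_0$, and define $\varepsilon_n$ by (1.2).*

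(i) *There is an SMI($m$) estimator with*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{h\in\mathcal H}\Pr\big(\|\hat h_n-h\|>A\varepsilon_n\big)=0.$$

(ii) *There is a $c>0$ such that every SMI($m$) estimator satisfies*

$$\liminf_{n\to\infty}\sup_{h\in\mathcal H}\Pr\big(\|\hat h_n-h\|\ge c\varepsilon_n\big)\ge c.$$

*Proof:* Appendix.

There are four cases:

- If $\nu\le p/2$, the integral conditions do not affect the rate, whatever $s$ is.
- If $p/2<\nu<p$, no amount of smoothness gives a rate faster than $n^{\nu/p-1}$.
- If $\nu=p$, consistency is attainable at every $h\in\mathcal H$, but not uniformly over $\mathcal H$.
- If $\nu>p$, the minimax error diverges like $\lambda_n^{1+k/2}$.

## 3. REGRESSION

Let $(y_j,x_j)$ be i.i.d. in $\mathbb R\times\mathbb R^k$. Write $h$ for the density of $x_j$ and $g(x)=E(y_j\mid x_j=x)$.

*Condition R:* The vector $(y_j,x_j)$ has a density and finite second moments, and $h$ and $gh$ are uniformly continuous.

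An estimator $\hat f_n(y,x)$ of the joint density yields

$$\hat h_n(x)=\int\hat f_n(y,x)\,dy,\qquad \hat g_n(x)=\frac{\int y\hat f_n(y,x)\,dy}{\hat h_n(x)}.$$

Bierens's regression estimator has this form when its two window widths are equal. We call $\hat f_n$ *regression consistent* if

$$\operatorname{plim}\|\hat h_n-h\|=0\quad\text{and}\quad\operatorname{plim}\operatorname*{ess\,sup}_{h(x)\ge\epsilon}|\hat g_n(x)-g(x)|=0$$

for every $\epsilon\in(0,\|h\|)$.

The joint density itself need not be estimated uniformly well, so Theorem 1 does not settle this case. An outlier in $y$ enters the numerator of $\hat g_n$ multiplied by its size. A lower bound must also exclude cancellation by mass placed at negative values of $y$.

**Theorem 3:** *Put $m_1=7$ and $m_k=5$ for $k\ge2$.*

(i) *If $2\le m\le m_k$, there is an SMI($m$) estimator of the joint density that is regression consistent for every distribution satisfying Condition R.*

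(ii) *There is a distribution satisfying Condition R, with a $C^\infty$ density and with $y_j$ independent of $x_j$, for which no SMI($m$) estimator with $m>m_k$ is regression consistent.*

*Proof:* Appendix.

## 4. A NUMERICAL ILLUSTRATION

The table gives the order of $\lambda_n+\lambda_n^{1+k/2}$ for $p=2$. An entry is "free" if this term is $O(n^{-1/2})$, and hence negligible in (1.2).

| $m$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 2, 3 | free | free | free | free | free |
| 4, 5 | free | free | free | free | $n^{-3/7}$ |
| 6, 7 | free | $n^{-1/4}$ | $1$ | $n^{1/2}$ | $n$ |
| 8, 9 | $n^{-1/3}$ | $n^{1/2}$ | $n^{3/2}$ | $n^{5/2}$ | $n^{7/2}$ |
| 10, 11 | $1$ | $n^{3/2}$ | $n^{3}$ | $n^{9/2}$ | $n^{6}$ |
| 12, 13 | $n^{1/2}$ | $n^{5/2}$ | $n^{9/2}$ | $n^{13/2}$ | $n^{17/2}$ |

For example, take $k=2$ and $s=2$. The moments up to order five can be integrated at the usual rate $(\log n/n)^{1/3}$. Order six slows the rate to $n^{-1/4}$, and order eight makes the minimax error grow like $\sqrt n$. These are worst-case statements, and a particular density may permit more.

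## Appendix

We begin with two devices for adjusting moments. The first is a quantitative form of a standard openness argument (Borwein and Lewis, 1991; Ambrozie, 2011). The second uses the familiar fact that a small, remote mass can carry the highest moments (compare Junk, 2000).

**Lemma A:** *Let $f\ge0$ be integrable and not a.e. zero, and put $\sigma(f)=\min\{\int P^2\chi f\,dx:P\in\mathcal P_m,\ \|P\|_U=1\}$. For each linear functional $\Delta$ on $\mathcal P_m$ there is a unique $\eta=Q\chi$, $Q\in\mathcal P_m$, with $\int P\eta f\,dx=\Delta(P)$ on $\mathcal P_m$. It satisfies*

$$(1+|x|)|\eta(x)|\le C\|\Delta\|_U/\sigma(f).$$

*The function $\sigma$ is positive and $L^1$-continuous. If $f\le K$ and $\int_{|x|\le K}f\,dx\ge\frac14$, then $\sigma(f)\ge c(K)>0$.*

*Proof:* A nonzero polynomial vanishes only on a null set. This gives positivity of $\sigma$, and existence and uniqueness of $Q$. Taking $P=Q$ gives $\sigma(f)\|Q\|_U\le\|\Delta\|_U$. The bound on $\eta$ and the continuity of $\sigma$ follow because every monomial times $\chi$ is bounded.

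For the last assertion, restrict $f$ to $|x|\le K$. These restrictions form a weak* compact set, and $\int P^2\chi f\,dx$ is positive and jointly continuous in $P$ and $f$. Q.E.D.

**Lemma B:** *Let $m$ be odd, let $a=(a_\alpha)_{|\alpha|=m}$ be a real vector, and let $T\ge1$. There is a function $\omega$, supported in $|x|\le T$, with $0\le\omega\le C|a|T^{-m-k}$, whose moments of order $m$ are the $a_\alpha$. Its lower moments are at most $C|a|/T$ in absolute value.*

*Proof:* Let $G$ be the homogeneous polynomial of degree $m$ with $\int_Ux^\alpha G\,dx=a_\alpha$ for $|\alpha|=m$. Since $|G|$ is even, $\omega_1=(G+|G|)1_U$ has these same moments of order $m$. Take $\omega(x)=T^{-m-k}\omega_1(x/T)$. Q.E.D.

In the next three lemmas all polynomials belong to $\mathcal P_{2r}$. We put

$$\rho(x)=\max(1,|x|),\qquad b=1+2/k,$$

so that $\nu b=2r-2-2/k$. The following kernel is built from the usual homogenization of polynomials.

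**Lemma C:** *For $x\in\mathbb R^k$ and $0<v\le1$ there is a function $\kappa_{x,v}$ with $0\le\kappa_{x,v}\le C/v$, supported in $\{z:c\rho(x)\le\rho(z)\le C\rho(x)\}$, such that*

$$\Big|\int P\kappa_{x,v}\,dz-P(x)\Big|\le C\|P\|_U\,\rho(x)^{\nu b}v^{2/k}.$$

*Proof:* If $|x|<1$, take the uniform density on a cube of volume $v$ centred at $x$ and apply Taylor's formula.

Otherwise rotate so that $x=(\rho,0)$. Let $J$ be the cube in $(t,u)$-space with centre $(1/\rho,0)$ and side $\theta=(v\rho^{-k-1})^{1/k}\le1/\rho$. On $J$ we have $\frac12\le\rho t\le\frac32$. The map $z=(1/t,u/t)$ has absolute Jacobian $t^{-k-1}$. Put

$$\kappa_{x,v}(z)=(\rho t)^{2r}t^{k+1}\theta^{-k}$$

on the image of $J$, and zero elsewhere. The bounds on height and support follow at once.

The function $P^*(t,u)=t^{2r}P(1/t,u/t)$ is a polynomial with coefficients bounded by $C\|P\|_U$, and

$$\int P\kappa_{x,v}\,dz-P(x)=\rho^{2r}\Big\{\theta^{-k}\int_JP^*\,dt\,du-P^*(1/\rho,0)\Big\}.$$

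The linear Taylor term integrates to zero. The difference is therefore at most $C\|P\|_U\rho^{2r}\theta^2$ in absolute value, and $\rho^{2r}\theta^2=\rho^{\nu b}v^{2/k}$. Q.E.D.

**Lemma D:** *Let $S$ be a bounded Borel set and $N=n\int_Sh\,dx$. There is a random variable $Z\ge0$, not exceeding the number of observations in $S$, with $EZ^b\le CN^{1/2}$ and the following property. For every sample there are a function $0\le u\le2h1_S$ and weights $w_j\ge0$ with $\sum w_j\le Z$ such that*

$$M_n(P1_S)=\int Pu\,dx+\frac1n\sum_{x_j\in S}w_jP(x_j)\quad\text{for all }P. \tag{A1}$$

*Proof:* Let $K(A)$ count the observations in $A$, and put

$$Z=\sup_A\{K(A)-2EK(A)\},$$

where $A$ runs through the sets $S\cap\{P>0\}$. Then $0\le Z\le K(S)$. Approximating $P$ from below on $S$ shows that rational coefficients suffice, so $Z$ is measurable.

*Step 1: Proof of (A1).* As $u$ and the weights vary, the right side of (A1) ranges over a compact convex set of linear functionals. Its support function at $P$ is $2\int_SP_+h\,dx+ZH/n$, where $H$ is the largest value of $P_+$ at an observation in $S$ (zero if there is none). Now

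$$nM_n(P1_S)\le\int_0^HK(S\cap\{P>t\})\,dt\le2n\int_SP_+h\,dx+ZH.$$

The separation theorem gives (A1).

*Step 2: The size of $Z$.* We use a standard variant of the symmetrization of Vapnik and Chervonenkis (1971). Let $K'$ count an independent second sample $x_1',\dots,x_n'$. By Jensen's inequality,

$$E(3/2)^Z\le E\sup_A(3/2)^{K(A)-2K'(A)}.$$

Interchange each pair $x_j,x_j'$ independently with probability $\frac12$, and condition on the unordered pairs. For fixed $A$, the conditional expectation is a product over pairs. A pair contributes $1$, $\frac12(\frac32+\frac49)$ or $\frac23$, according as none, one or both of its points lie in $A$. The product is thus at most 1.

The sets $\{P>0\}$ have Vapnik–Chervonenkis dimension at most $d=\dim\mathcal P_{2r}$ (Dudley, 1978). Hence they cut at most $(1+l)^d$ subsets out of $l$ points (Sauer, 1972). Bounding the supremum by a sum gives

$$E(3/2)^Z\le E\{1+K(S)+K'(S)\}^d\le C(1+N)^d.$$

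For $N\ge1$ this yields $EZ^b\le C\log^b(2+N)\le CN^{1/2}$. For $N<1$ we have $EZ^b\le EK(S)^3\le CN$. Q.E.D.

**Lemma E:** *Let $\int|x|^ph\,dx\le L$, and let $S$ be a Borel set on which $h\le\epsilon_0$, where $\epsilon_0>0$. There is a random variable $W\ge0$ such that, whenever $\epsilon\ge\max(\epsilon_0,W)$, some compactly supported $f_1$ satisfies*

$$0\le f_1\le C\epsilon,\qquad\Big|\int Pf_1\,dx-M_n(P1_S)\Big|\le C\|P\|_UW^b\epsilon^{-2/k}\quad\text{for all }P. \tag{A2}$$

*With $\bar\lambda_n=\max(\lambda_n,n^{-1/2})$, we have $W=O_p(\bar\lambda_n)$ uniformly in $h$ and $S$, and $W=o_p(\bar\lambda_n)$ for each fixed $h$.*

*Proof:* Put $\bar\nu=\max(\nu,p/2)$, so that $\bar\lambda_n=n^{\bar\nu/p-1}$. Apply Lemma D to the shells $S_i=S\cap\{2^i\le\rho(x)<2^{i+1}\}$, $i\ge0$, obtaining $Z_i,u_i,w_{ij}$. Take $u_i=0$ in shells without observations. Define

$$W=\frac1n\Big\{\sum_i(2^{i\bar\nu}Z_i)^b\Big\}^{1/b},\qquad v_i=\frac{Z_i}{n\epsilon}\le1,$$

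$$f_1=\sum_iu_i+\frac1n\sum_{i:Z_i>0}\ \sum_{x_j\in S_i}w_{ij}\kappa_{x_j,v_i}.$$

The first sum is at most $2\epsilon$. In the second, shell $i$ contributes at most $CZ_i/(nv_i)=C\epsilon$, and only a bounded number of shells contribute at any point. By Lemma C, the moment error is at most

$$C\|P\|_U\sum_i\frac{Z_i}{n}2^{i\bar\nu b}v_i^{2/k}=C\|P\|_UW^b\epsilon^{-2/k}.$$

This proves (A2).

By Lemma D and Markov's inequality, $EZ_i^b\le Cn^{1/2}2^{-ip/2}$. Let $a>0$. If all $\rho(x_j)<an^{1/p}$, only shells with $2^i<an^{1/p}$ contribute to $W$. Since $\bar\nu b>p/2$, summing a geometric series gives, for $t>0$,

$$\Pr(W>t\bar\lambda_n)\le n\Pr\{\rho(x_1)\ge an^{1/p}\}+Ca^{\bar\nu b-p/2}t^{-b}.$$

The first term is at most $(1+L)a^{-p}$. Taking first $a$ and then $t$ large proves the uniform assertion. For fixed $h$, the first term tends to zero for every $a$, because the $p$-th moment is finite. Letting $n\to\infty$ and then $a\downarrow0$ proves the other assertion. Q.E.D.

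The last lemma concerns a window width on the boundary $\sqrt n\gamma^k=1$. Let $\phi_\gamma$ be the $N(0,\gamma^2I)$ density on $\mathbb R^k$.

**Lemma F:** *Let $Ey_1^2<\infty$, let $h$ and $gh$ be uniformly continuous, and let $\gamma=n^{-1/(2k)}$. Then $n^{-1}\sum_jy_j\phi_\gamma(x-x_j)$ converges to $g(x)h(x)$ uniformly, in probability. The case $y_j\equiv1$ is included.*

*Proof:* The expectation is $(gh)*\phi_\gamma$. It converges uniformly to $gh$, which is uniformly continuous and integrable, hence bounded.

For a function $w$, let $V_\gamma(x)$ be $n^{-1}\sum_jw(y_j)\phi_\gamma(x-x_j)$ minus its expectation. With $\gamma'=\gamma/\sqrt2$ we have $V_\gamma=\phi_{\gamma'}*V_{\gamma'}$. Hölder's inequality gives

$$\|V_\gamma\|^q\le C\gamma^{-k}\int|V_{\gamma'}|^q\,dx,\qquad q=2,4.$$

Taking $q=2$ gives

$$E\|V_\gamma\|^2\le Cn^{-1}\gamma^{-2k}Ew(y_1)^2=CEw(y_1)^2.$$

If $|w|\le T$, taking $q=4$ and using the fourth moment of an i.i.d. sum gives

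$$E\|V_\gamma\|^4\le CT^4\gamma^{-k}\big(\|h\|n^{-2}\gamma^{-2k}+n^{-3}\gamma^{-3k}\big)\to0.$$

Apply the first bound to $w(y)=y1_{|y|>T}$ and the second to $w(y)=y1_{|y|\le T}$. Let $n\to\infty$ and then $T\to\infty$. Q.E.D.

**Proof of Lemma 2:** If $n\ge\dim\mathcal P_m$, then a.s. no nonzero $P\in\mathcal P_m$ vanishes on the sample. Indeed, each new observation a.s. lowers the dimension of the space of such polynomials until it is zero.

Fix such a sample, and let $f_t$ be the normal kernel estimate with window width $t$. As $t\downarrow0$, its moments tend to the sample moments and

$$\sigma(f_t)\to\min_{\|P\|_U=1}M_n(P^2\chi)>0.$$

By Lemma A, a bounded solution $f_t(1+\eta)$ of (2.1) exists for small $t$.

Now let $f$ be any bounded solution of (2.1) of order $2r$, and let $h$ be any uniformly continuous density. For $l=1,2,\dots$ construct $u_l$ in three steps.

1. Restrict $f$ to $|x|\le l$.
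2. If $m$ is odd, add a function from Lemma B that makes the moments of order $m$ equal to the sample moments. Take $T$ so large that its height and lower moments are at most $1/l$.
3. Average over a dyadic grid and round down to nonnegative rationals. Do this so finely that the change in $L^1$, the change in each moment up to order $m$, and the increase in uniform distance from $h$ are at most $1/l$.

The $u_l$ are uniformly bounded and tend to $f$ in $L^1$. Their moments up to order $m$ tend to the sample moments. Since $h$ vanishes at infinity, $\limsup\|u_l-h\|\le\|f-h\|$.

By Lemma A, the corrections $Q_l\chi$ tend to zero uniformly. Hence candidates exist, and the infimum of their distances from $h$ is $D_n(h)$. In particular, $D_n(h)$ is measurable. The stated bound follows from the triangle inequality. Q.E.D.

**Proof of Theorem 1(i):** Let $\tilde h_n$ be the estimator in Lemma F with $y_j\equiv1$. By Lemma 2 it suffices to show that $\operatorname{plim}D_n(h)=0$, so we may take $m=2r$.

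Given $\epsilon>0$, choose a ball $B$ of positive probability outside which $h\le\epsilon$. Apply Lemma E to $S=B^c$. Since $\nu\le p$, we have $\bar\lambda_n\le1$, and so $\operatorname{plim}W=0$. Thus $f_1$ is available with probability tending to one. By (A2) and the law of large numbers, the functional

$$\Delta(P)=M_n(P)-\int_BPh\,dx-\int Pf_1\,dx$$

tends to zero in probability.

Apply Lemma A to $h1_B$ and $\Delta$. With probability tending to one, $h1_B(1+\eta)+f_1$ satisfies (2.1) and is within $C\epsilon$ of $h$. Since $C$ does not depend on $\epsilon$, the proof is complete. Q.E.D.

**Proof of Theorem 2(i):** Let $\tilde h_n$ be the classical estimator of Section 2.5. By Lemma 2 it suffices to show that $D_n(h)=O_p(\varepsilon_n)$ uniformly over $\mathcal H$. Again take $m=2r$.

*Step 1: A partition.* Divide $\mathbb R^k$ into cubes $I$ of side $\delta$, and put $\pi_I=\int_Ih\,dx$. On each cube, $h$ is within $C\delta^s$ of a polynomial of degree at most $\ell$. Equivalence of norms on these polynomials gives

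$$\sup_Ih\le C(\delta^{-k}\pi_I+\delta^s). \tag{A3}$$

Call $I$ *heavy* if $\pi_I\ge\delta^{s+k}$. On the union $S$ of the other cubes, $h\le C\delta^s$. For large $n$ there are at most $n$ heavy cubes, and each has $n\pi_I\ge\delta^{-s}\log n$.

*Step 2: Exact moments on heavy cubes.* Rescale each heavy cube to $[0,1]^k$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$,

$$\Big|M_n(P1_I)-\int_IPh\,dx\Big|\le C(\pi_I\log n/n)^{1/2}$$

for all heavy $I$ and all monomials $P$ of degree at most $m$ in the rescaled coordinates. We work on this event.

By (A3), the rescaled conditional density on a heavy cube is bounded by $C$. Applying Lemma A to it gives a function $\eta_I$ with

$$\int_IP(1+\eta_I)h\,dx=M_n(P1_I)\quad(P\in\mathcal P_m),\qquad \|\eta_I\|\le C\Big(\frac{\log n}{n\pi_I}\Big)^{1/2}\le C\delta^{s/2}.$$

Using (A3) again, and $\delta^{-k}\pi_I\le L$, we get

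$$\sup_Ih|\eta_I|\le C(\delta^{-k}\pi_I)^{1/2}\Big(\frac{\log n}{n\delta^k}\Big)^{1/2}\le C\delta^s.$$

For large $n$, the function $f_0=\sum_{I\text{ heavy}}h(1+\eta_I)1_I$ is therefore nonnegative and satisfies

$$\|f_0-h\|\le C\delta^s,\qquad\int Pf_0\,dx=M_n(P1_{S^c}).$$

By Markov's inequality, $h$ has mass at least $\frac12$ in a fixed ball. Thus $f_0$ has mass at least $\frac14$ there, and $\sigma(f_0)\ge c$ by Lemma A.

*Step 3: The remaining observations.* Apply Lemma E to $S$ with

$$\epsilon=A(\delta^s+W+W^{1+k/2}),$$

where $A\ge1$ is a large constant. Then $W^b\epsilon^{-2/k}\le\min(\epsilon,A^{-2/k})$.

Apply Lemma A to $f_0$ and $\Delta(P)=M_n(P1_S)-\int Pf_1\,dx$. This gives $\|\eta\|\le C\min(\epsilon,A^{-2/k})$, which is at most 1 for large $A$. Consequently $f_0(1+\eta)+f_1$ satisfies (2.1) and is within $C\epsilon$ of $h$. Finally, $\epsilon=O_p(\varepsilon_n)$ uniformly over $\mathcal H$, by Lemma E and $n^{-1/2}\le\delta^s$. Q.E.D.

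**Proof of Theorem 2(ii):** The term $\delta^s$ is the classical lower bound. It dominates (1.2) if $\nu\le p/2$, so assume $\nu>p/2$. Then $r\ge2$ and $\sqrt n\lambda_n\to\infty$. Take

$$h(x)=(1-n^{-1})\psi(x)+n^{-1}\psi(x-n^{1/p}e_1),$$

which belongs to $\mathcal H$. With probability at least $e^{-1}$, exactly one observation lies outside $U$. Call it $x_n$, and note that $\rho=|x_n|\sim n^{1/p}$. Put

$$\Delta_n=\sup_{P\in\mathcal P_{2r},\ \|P\|_U\le1}\Big|M_n(P1_U)-\int_UPh\,dx\Big|=O_p(n^{-1/2}).$$

Let $f$ be any bounded solution of (2.1), and write $\zeta=\|f-h\|+\Delta_n+n^{-1/2}$. For large $n$, the ellipsoid $E$ of Section 2.2 is disjoint from $U$, so $f\le C\zeta$ a.e. on $E$. Since $P_\tau\le0$ outside $E$,

$$\frac{P_\tau(x_n)}n\le\int_EP_\tau f\,dx+\Big\{\int_UP_\tau f\,dx-M_n(P_\tau1_U)\Big\}.$$

The term in braces is at most $C\zeta$. It is also at most $C$, because its integral is nonpositive. By (2.3),

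$$\rho^{2r-2}\tau^2/n\le C_1\zeta\rho^{2r-1}\tau^{k+2}+C\min(1,\zeta).$$

Choose $\tau^k=(2C_1n\rho\zeta)^{-1}$. Since $\zeta\ge n^{-1/2}$, we have $\tau\le\frac12$ for large $n$. It follows that

$$(\rho^\nu/n)^b\le C\zeta^{2/k}\min(1,\zeta).$$

Hence $\zeta\ge c\max(\lambda_n,\lambda_n^{1+k/2})$. As $\Delta_n+n^{-1/2}=o_p(\lambda_n)$, for large $n$ there is probability at least $\frac13$ that every solution of (2.1) has

$$\|f-h\|\ge c(\lambda_n+\lambda_n^{1+k/2}).$$

For each $n$, use the larger of this bound and the classical one. Q.E.D.

In the remaining proofs, constants may depend on the distribution.

**Proof of Theorem 3(i):** Write $z_j=(y_j,x_j)$. Let $\tilde f_n$ be the average of the $N(z_j,\gamma^2I)$ densities on $\mathbb R^{k+1}$, with $\gamma=n^{-1/(2k)}$. By Lemma F, $\int\tilde f_n\,dy$ and $\int y\tilde f_n\,dy$ converge uniformly in probability to $h$ and $gh$.

The moments of $\tilde f_n$ up to order $2r$ differ from the sample moments by at most

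$$C\gamma^2n^{-1}\sum_j(1+|z_j|)^{2r-2}.$$

This is $o_p(1)$ if $r\le2$. In the remaining case, $k=1$ and $r=3$, we have $\gamma^2=1/n$, and the bound is at most

$$C\Big\{\frac1n\max_j(1+|z_j|)^2\Big\}\Big\{\frac1n\sum_j(1+|z_j|)^2\Big\}=o_p(1)\,O_p(1).$$

If $m$ is even, put $\omega=0$. If $m$ is odd, let $a$ be the vector of sample moments of order $m$ minus those of $\tilde f_n$. Take $\omega$ from Lemma B in dimension $k+1$, with $T=n(1+|a|)$. Its lower moments and $\sup_x\int(1+|y|)\omega\,dy$ are at most $C/n$. In both cases, all moment errors of $\tilde f_n+\omega$ up to order $m$ are $o_p(1)$.

Remove these errors by applying Lemma A to $\tilde f_n$, and put

$$\hat f_n=\tilde f_n(1+\eta)+\omega.$$

If $\|\eta\|>1$, use instead any SMI($m$) estimator supplied by Lemma 2.

The functions $P^2\chi$ are bounded and Lipschitz. By the law of large numbers, $\sigma(\tilde f_n)$ therefore converges in probability to the positive value of $\sigma$ at the true joint density. Hence $\sup_z(1+|z|)|\eta(z)|=o_p(1)$.

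It follows that $\int\hat f_n\,dy$ and $\int y\hat f_n\,dy$ also converge uniformly in probability to $h$ and $gh$. Division on $\{h\ge\epsilon\}$ completes the proof. Q.E.D.

**Proof of Theorem 3(ii):** Take the joint density $h_q(y)\psi(x)$, where $h_q$ is the univariate density (2.5) with $q=20/9$. Condition R holds and $g$ is constant. It suffices to treat $m=2r$, with $r=4$ if $k=1$ and $r=3$ if $k\ge2$.

Let $n=n_i$. With probability bounded away from zero, one observation $(\rho,\xi)$ has $|\rho-n^{9/20}|\le1$ and $|\xi|\le\frac12$, while all the others have $|y_j|\le\log n$ and $|x_j|\le1$.

Suppose that an SMI($m$) estimator $\hat f_n$ is regression consistent. Since $\psi$ is bounded away from zero on $|x|\le\frac34$, with probability tending to one

$$\int\hat f_n\,dy\le C,\qquad\Big|\int y\hat f_n\,dy\Big|\le C\qquad\text{for a.e. }|x|\le\tfrac34. \tag{A4}$$

For each large $i$, fix a sample with all these properties for which (2.1) holds.

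Put $\Lambda=(\log n)^{2r}$ and $\tau^2=C_0n\Lambda\rho^{2-2r}$. Then $\tau^2\le C\Lambda n^{-17/10}$ if $k=1$, and $\tau^2\le C\Lambda n^{-4/5}$ if $k\ge2$. In both cases

$$\tau^k\le C\Lambda n^{-4/5}. \tag{A5}$$

Let $B$ be the ball of radius $\tau$ about $\xi$. For large $n$ it lies in $|x|\le\frac34$. The polynomial

$$P(y,x)=y^{2r-2}\big\{\tau^2-(y/\rho-1)^2-|x-\xi|^2\big\}$$

is everywhere at most $C\rho^{2r-3}\tau^2y_+1_B(x)$. As in (2.4), its sample mean is at least $\rho^{2r-2}\tau^2/(2n)$ if $C_0$ is large. Therefore

$$\int_B\int y_+\hat f_n\,dy\,dx\ge c\rho/n\ge cn^{-11/20}. \tag{A6}$$

To exclude cancellation, consider $y^{2r-2}(y/\rho-1)^2$. This polynomial dominates $y_-^{2r-2}$. It vanishes at the outlier, so its sample mean is at most $C\Lambda$. Hölder's inequality and the first bound in (A4) give

$$\int_B\int y_-\hat f_n\,dy\,dx\le(C\Lambda)^{1/(2r-2)}(C\tau^k)^{1-1/(2r-2)}\le C\Lambda\tau^{3k/4}.$$

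The second bound in (A4), together with (A5), now yields

$$\int_B\int y_+\hat f_n\,dy\,dx\le C\tau^k+C\Lambda\tau^{3k/4}\le C\Lambda^2n^{-3/5}.$$

This contradicts (A6) for large $n$. Q.E.D.
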